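# Limits of strengthened canonical duals for mixed integer fourth-order minimization problems with fixed costs and a diagonal double well

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether the canonical dual of a mixed-integer fourth-order problem with fixed costs can be strengthened so that no instance has a duality gap. The matrix of the double-well term is assumed to be diagonal and positive definite. We first attach sum-of-squares multipliers to products of the given constraints. For decoupled problems with $n\ge2$ continuous variables, the least order that removes every gap is exactly $n$. If the quadratic term may have one pair of off-diagonal entries, some fixed order removes every gap if and only if $n=2$. If it may have five disjoint pairs, or any seventeen pairs, then every semidefinite dual that depends affinely on the data has a gap on some instance, whatever its size.

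**Keywords** Canonical duality · Fixed costs · Double-well potential · Sums of squares · Spectrahedral shadows

**Mathematics Subject Classification** 90C11, 90C22, 90C26, 14P10

## 1 Introduction

The subject of this paper is the problem

$$(\mathcal P_b):\qquad P^*=\min\Big\{P(x,v)=\tfrac12x^TAx-c^Tx+\tfrac12\big(\tfrac12x^TBx-\alpha\big)^2-f^Tv \;\Big|\; (x,v)\in\chi_v\Big\},$$

where $A$ is symmetric and

$$\chi_v=\{(x,v)\in\mathbb R^n\times\{0,1\}^n\mid -v\le x\le v\}.$$

Throughout, $\alpha>0$ and $B=\mathrm{Diag}(b)$ with all $b_i>0$ are fixed, and $(A,c,f)$ are the data. For a set $E$ of pairs of distinct indices, $\mathcal D(E)$ is the class of instances whose off-diagonal entries $A_{ij}$ vanish unless $\{i,j\}\in E$. Thus $\mathcal D(\emptyset)$ consists of the *decoupled* problems. A dual is *gap-free* on a class if its value equals $P^*$ for every instance in the class.

Jin and Gao [11] applied canonical duality theory [8] to $(\mathcal P_b)$. They showed that a suitable critical point of a concave dual function certifies a global minimizer. They also solved decoupled problems in closed form under sign conditions. Their dual can have a gap (Section 6; see [20] for related quadratic problems). We ask whether a richer dual can remove it, at least near the decoupled case.

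Several related problems are well understood. For quartics in binary variables alone, order $\lceil(n+3)/2\rceil$ of the Lasserre hierarchy [14] is exact [16]. Grigoriev's knapsack bound [10] forces an order of about $n/2$, and a covering constraint can force order $n$ [5, 13]. For box-constrained quadratics, which correspond to $B=0$, exact semidefinite formulations exist when $A$ is block diagonal with blocks of size at most three [1, 12]. In the other direction, Scheiderer proved that degree bounds [17] and semidefinite representations [18] can fail for general polynomials. Bodirsky, Kummer and Thom [4] proved that the copositive cone of size five has no semidefinite representation. Their obstruction is the Horn form, in which all variables interact.

In this paper we prove three results.

1. On $\mathcal D(\emptyset)$ with $n\ge2$, the least gap-free order of the hierarchy defined in Section 2 is exactly $n$ (Theorem 11).
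2. On $\mathcal D(E)$ with $E\ne\emptyset$, some order is gap-free if and only if $n=2$ (Theorems 5 and 6).
3. If $E$ contains five disjoint pairs, or $|E|\ge17$, no semidefinite dual that is affine in the data is gap-free on $\mathcal D(E)$ (Theorem 10).

The first two results classify all patterns $E$ for this hierarchy. The third shows that one double well destroys semidefinite representability even when $A$ has blocks of size two. That block size is best possible by the first result.

Section 2 defines the dual problems. Section 3 gives optimality certificates, and Section 4 proves the nonexistence theorems. Section 5 treats the decoupled problem. Examples and conclusions follow in Sections 6 and 7.

## 2 Higher-order dual problems

Let $\mathcal T_k$ be the cone of functions on $\chi_v$ that are sums of terms

$$g(x,v)^2\prod_{i\in I}(v_i-x_i)\prod_{j\in J}(v_j+x_j),\qquad 2\deg g+|I|+|J|\le2k,$$

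where $g$ is a polynomial and $I,J\subseteq\{1,\dots,n\}$. The *dual of order $k$* is

$$P_k=\sup\{t\mid P-t\in\mathcal T_k\}.$$

This is the Lasserre hierarchy with all products of the constraints of $(\mathcal P_b)$.

To compare it with [11], put $\xi=\frac12x^TBx-\alpha$ and

$$\Xi=\tfrac12x^TAx-c^Tx-f^Tv+\varsigma\xi-\tfrac12\varsigma^2+\sigma_1^T(x\circ x-v)+\sigma_2^T(v\circ v-v),$$

where $\circ$ is the entrywise product. The canonical dual function is $\Pi^d(\varsigma,\sigma)=\min_{(x,v)\in\mathbb R^{2n}}\Xi$. It is maximized over the set $S^+_\sharp$ defined by $\varsigma\ge-\alpha$, $\sigma_1\ge0$, $\sigma_2>0$ and $A+\varsigma B+2\,\mathrm{Diag}(\sigma_1)\succ0$.

**Proposition 1.** *For $(\varsigma,\sigma)\in S_\sharp^+$ we have $\Pi^d(\varsigma,\sigma)\le P_2\le P_3\le\dots\le P^*$.*

*Proof.* On $\chi_v$,

$$P-\Pi^d=(\Xi-\Pi^d)+\tfrac12(\xi-\varsigma)^2+\sum_i(\sigma_1)_i(v_i-x_i)(v_i+x_i).$$

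The quadratic $\Xi-\Pi^d$ is nonnegative on $\mathbb R^{2n}$, so it is a sum of squares. The other inequalities are immediate. ∎

More generally, a *semidefinite dual* on $\mathcal D(E)$ is a problem

$$\sup_{t,w}\{t\mid \mathcal M(A,c,f,t,w)\succeq0\},\tag{1}$$

where $w$ is a finite vector and the symmetric matrix $\mathcal M$ is jointly affine in its arguments. The size and coefficients of $\mathcal M$ may depend arbitrarily on $n$, $B$, $\alpha$ and $E$. Every $P_k$ has this form, by the Gram representation of sums of squares.

Write $q(x)=\sum_ib_ix_i^2$. The double well equals $\frac18q^2-\frac\alpha2q+\frac12\alpha^2$, and its middle term can be absorbed into the diagonal of $A$. Hence, up to a positive factor and an additive constant, the objectives in $\mathcal D(E)$ are exactly the functions

$$\lambda q^2+r(x)+h^Tv,\qquad\lambda>0,\tag{2}$$

where $r$ is quadratic with cross terms only in $E$.

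We also write $q$ for its restriction to a subset $I$ of the variables. A function $H=\lambda q^2+r$ on $[-1,1]^I$, with $\lambda$ and $r$ as above, is called *admissible*.

**Lemma 2.** *For every admissible $H$ there are an instance in $\mathcal D(E)$ and constants $\kappa>0$ and $t$ such that $H=\kappa(P-t)$ on the face $v=\mathbf 1_I$ and $\min H=\kappa(P^*-t)$.*

*Proof.* In (2), take $h_i=0$ for $i\in I$ and $h_i$ sufficiently large otherwise. ∎

## 3 Global optimality criteria

We begin with a fixed support. The first lemma is an instance of the hidden convexity exposed by the substitution $u_i=x_i^2$; compare [2].

**Lemma 3.** *Let $p$ minimize $F=\lambda q^2+\sum_i(a_ix_i^2-c_ix_i)$ on $[-1,1]^I$, where $\lambda\ge0$. Then there are $\mu_i,\nu_i\in\mathbb R$ and $\sigma_i\ge0$ with*

$$F-F(p)=\lambda(q-q(p))^2+\sum_{i\in I}\big[(\mu_ix_i+\nu_i)^2+\sigma_i(1-x_i^2)\big].$$

*Proof.* We have $F-F(p)=\lambda(q-q(p))^2+\sum_i\phi_i(x_i)$ with quadratics $\phi_i$ satisfying $\phi_i(p_i)=0$. The function $\psi(u)=\min_\pm\phi_i(\pm\sqrt u)$ is an affine function minus $|c_i|\sqrt u$, so it is convex on $[0,1]$.

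Varying only $x_i$ gives $\psi(u)\ge-\lambda b_i^2(u-p_i^2)^2$, and hence $\psi(p_i^2)=0$. A convex function with these two properties is nonnegative. Thus $\phi_i\ge0$ on $[-1,1]$. By Lukács' theorem, every quadratic nonnegative on $[-1,1]$ has the form in the bracket. ∎

The next lemma allows a cross term. For $\lambda=0$ it corresponds to the theorem of Anstreicher and Burer [1]. The certificate (5) below is of the type used by Sturm and Zhang [19].

**Lemma 4.** *Let $F=\lambda q^2+r$ be nonnegative on $K=[-1,1]^2$, where $\lambda\ge0$ and $r$ is any quadratic. Then $F$ is a nonnegative combination of terms*

$$g^2\ \ (\deg g\le2),\qquad \ell g^2\ \ (\deg g\le1),\qquad \ell\ell',$$

*where $\ell,\ell'\in\{1\pm x_1,\,1\pm x_2\}$.*

*Proof.* These nonnegative functions form a closed pointed cone of finite dimension. We may therefore assume that $F$ spans an extreme ray. Coordinates may be reflected or exchanged freely.

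**(a) Suppose that $F$ has a zero $p\in K$ with $\nabla F(p)=0$.** Then $F=\lambda(q-q(p))^2+G(x-p)$ for a quadratic form $G$. We are done unless $N=\{u\mid G(u)<0\}$ is nonempty. With $\beta(u)=p^TBu$,

$$F(p+tu)=t^2\big[\lambda(2\beta(u)+tq(u))^2+G(u)\big].\tag{3}$$

If $p$ is a vertex, say $(1,1)$, evaluation at the adjacent vertices gives $G_{11},G_{22}\ge0$. If also $G_{12}\ge0$, we are done. Otherwise $u_1u_2>0$ on $N$.

In every remaining case, for each $u\in N$ one of $\pm u$ is a feasible direction at $p$. So (3) gives

$$4\lambda\beta(u)^2+G(u)\ge0\qquad(u\in N).\tag{4}$$

Thus $\lambda>0$ and $\beta\ne0$ on $N$. It follows that $N$ consists of two opposite convex cones, one of which is $N_-=\{u\in N\mid\beta(u)<0\}$.

For $u\in N_-$ put $t(u)=-2\beta(u)/q(u)>0$ and $p(u)=p+t(u)u$. Then $q(p(u))=q(p)$ and $F(p(u))<0$. Hence $p(u)\in D\setminus K$, where $D=\{q\le b_1+b_2\}$. The set $D\setminus K$ consists of four disjoint, relatively open caps $\{\pm x_i>1\}$. By connectedness all $p(u)$ lie in one cap, say $x_2>1$. In particular $u_2>0$ on $N_-$.

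Put $\tau=1-p_2$. For $u=(s,1)$ write $G(s)=G(u)$ and $M(s)=2\beta(u)+\tau q(u)$. If $G(s)<0$, then $u\in N_-$ and $\tau<t(u)$, so $M(s)<0$. The point $p+\tau u$ lies in $D\cap\{x_2=1\}\subset K$. Therefore $G(s)+\lambda M(s)^2\ge0$, by (3) if $\tau>0$ and by (4) if $\tau=0$.

Consequently the curve $s\mapsto(G(s),M(s))$ misses the open convex set

$$O=\{(g,m)\mid g+\lambda\min(m,0)^2<0\}.$$

The curve is either a convex subset of a line or a parabola. Since $O$ contains a quadrant, it cannot lie inside a parabola. So $O$ misses the convex hull of the curve, and the two can be separated.

Up to scale, a nonzero linear functional bounded above on $O$ is $g-\kappa m$ with $\kappa\ge0$. Its supremum on $O$ is $\kappa^2/(4\lambda)$. Thus, for some $\kappa\ge0$, the form

$$\widetilde G(u)=G(u)-\kappa\big(2\beta(u)u_2+\tau q(u)\big)-\frac{\kappa^2}{4\lambda}u_2^2$$

is positive semidefinite. Expansion now gives the required identity

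$$F=\lambda\Big(q-q(p)+\frac{\kappa}{2\lambda}(x_2-p_2)\Big)^2+\widetilde G(x-p)+\kappa(1-x_2)\,q(x-p).\tag{5}$$

**(b) Suppose that $\nabla F\ne0$ at every zero in $K$.** Then all zeros lie on the boundary. Call an edge $\{\ell=0\}$ *strict* at a zero on it if the inward normal derivative of $F$ is positive there. Every zero has a strict edge, and $F\ge\varepsilon\ell$ near that zero in $K$ for some $\varepsilon>0$.

If two edges $\ell,\ell'$ supply a strict edge for every zero, compactness gives $F\ge\varepsilon\ell\ell'$ on $K$. By extremality, $F$ is then a multiple of $\ell\ell'$.

We show that two edges always suffice. Otherwise two opposite edges are each strict at some zero, say $x_2=1$ and $x_2=-1$. There is also a zero at which neither is strict. We may take it to be $p=(1,t)$, with the edge $x_1=1$ strict at $p$. Write

$$F=\Phi(x_1^2,x_2^2)-\Psi(x),\qquad\Psi=c_1x_1+c_2x_2+\gamma x_1x_2,$$

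with $\Phi$ convex. Comparing a zero $x$ with its reflections gives

$$x_1(c_1+\gamma x_2)\ge0,\qquad x_2(c_2+\gamma x_1)\ge0.\tag{6}$$

After reflecting $x_2$ if necessary, $t\ge0$ and $c_2+\gamma\ge0$. Let $(s,1)$ and $(s',-1)$ be zeros at which the top and bottom edges, respectively, are strict. By (6), $c_2+\gamma s'\le0$.

If $s'=1$, then $c_2+\gamma=0$. So $F(1,x_2)$ is a convex function of $x_2^2$ that vanishes with negative slope at $x_2^2=1$. This forces $t=1$ and makes the top edge strict at $p$, a contradiction. Hence $s'<1$, and therefore $\gamma\ge0$.

Now $c_1+\gamma\ge c_1+\gamma t\ge0$. Replacing $s$ by $|s|$ increases neither $F(s,1)$ nor $\partial_2F(s,1)$, so we may assume $s\ge0$.

Join the distinct zeros $(s,1)$ and $(1,t)$ by the path in $[0,1]^2$ along which $x_1^2$ and $x_2^2$ are affine. On this path $x_1'\ge0\ge x_2'$ and $x_i''\le0$. By (6) at its endpoints,

$$\Psi''=(c_1+\gamma x_2)x_1''+(c_2+\gamma x_1)x_2''+2\gamma x_1'x_2'\le0.$$

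So $F$ is convex along the path and hence vanishes on it. If $s,t<1$, this gives an interior zero. If $t=1$, it contradicts strictness at $p$. If $s=1$, it contradicts strictness at $(s,1)$. ∎

For $S\subseteq\{1,\dots,n\}$ put $\pi_S(v)=\prod_{i\in S}v_i\prod_{i\notin S}(1-v_i)$.

**Theorem 5.** *If $n=2$, then $P_4=P^*$ for all $A$, $c$ and $f$.*

*Proof.* Lemmas 3 and 4 give a certificate of degree at most four for $P-P^*$ on each face $v=\mathbf 1_S$. Replace each factor $1\pm x_i$ by $v_i\pm x_i$, multiply by $\pi_S^2$, and sum over $S$. ∎

## 4 Nonexistence criteria

Theorem 5 fails once a third variable is added, even if it interacts with the others only through the double well.

**Theorem 6.** *Let $n\ge3$ and $E\ne\emptyset$. For every $k$, some instance in $\mathcal D(E)$ has $P_k<P^*$.*

*Proof.* **(a) A model polynomial.** Define

$$\Phi(\eta,z)=(\eta^2-z)^2+\tfrac5{27}z^2+\tfrac83z-5\eta^2+6\eta-2,\qquad F(\eta,y,z)=\Phi+35(8\eta-7-y)^2.$$

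Expansion gives the two identities

$$\Phi=(\eta-1)^2\big((\eta+1)^2-3\big)+2z\big(\tfrac43-\eta^2\big)+\tfrac{32}{27}z^2,$$

$$\Phi=\tfrac1{32}(\eta-2)^2\big(5(\eta+2)^2-48\big)+\tfrac{32}{27}\Big(z-\tfrac{27}{32}\big(\eta^2-\tfrac43\big)\Big)^2.$$

For $z\ge0$, the first shows that $\Phi\ge0$ when $\frac34\le\eta\le\frac2{\sqrt3}$. The second shows it when $\eta\ge\frac2{\sqrt3}$. The second also gives

$$\Phi\ge\tfrac5{32}(\eta^2-12)^2+(\eta+3)^2-35\ge-35.$$

Since $(8\eta-7-y)^2\ge1$ for $\eta\le\frac34$ and $y\ge0$, we obtain $F\ge0$ whenever $y,z\ge0$. Moreover,

$$F(1,1,0)=F(2,9,\tfrac94)=0,\qquad F(0,-7,0)=-2.\tag{7}$$

We claim that there is no identity

$$F=\Sigma_0+y\Sigma_1+z\Sigma_2+yz\Sigma_3\tag{8}$$

with sums of squares of polynomials $\Sigma_i$. Give $\eta,y,z$ the weights $1,2,2$. The leading parts of the four terms are nonnegative for $y,z>0$, so they cannot cancel. Each term therefore has weighted degree at most four.

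Thus $\Sigma_3$ is constant and $\Sigma_1$ is a sum of squares of affine functions of $\eta$. The two zeros in (7) force $\Sigma_3=\Sigma_1=0$. Then $F(0,-7,0)\ge0$, contradicting (7).

**(b) Embedding the model.** Assume $\{1,2\}\in E$. For $0<\delta\le1$ use the coordinates

$$\eta=\sqrt{b_1}\,x_1/\delta,\qquad y=(1-x_2)/\delta^3,\qquad z=2b_3(1-x_3)/\delta^2$$

on $[-1,1]^3$, and put

$$s=\frac{q-b_2-b_3}{\delta^2}=\eta^2-\frac{1+x_3}2\,z-\delta b_2(1+x_2)\,y,\qquad H_\delta=F-(\eta^2-z)^2+s^2.$$

The function $H_\delta$ is admissible. As a polynomial in $(\eta,y,z)$, it tends to $F$ as $\delta\to0$.

At a point of the cube with $H_\delta\le1$, the definition gives $|s|,y,z=O(1+|\eta|)$, uniformly in $\delta$. Since $\eta^2\le|s|+z+2b_2y$, the coordinates $(\eta,y,z)$ of all such points are uniformly bounded. By part (a), $m_\delta=\min H_\delta\to0$.

Suppose that order $k$ is gap-free. By Lemma 2, $H_\delta-m_\delta+\delta$ is a sum of products of the constraints $1\pm x_i$, with sum-of-squares multipliers of degree at most $2k$. After positive rescaling, two of these constraints are $y$ and $z$, and the other four tend to $1$.

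On the fixed box $(\eta,y,z)\in[1,2]^3$, the rescaled constraints are bounded below by a positive constant for small $\delta$. The multipliers are therefore bounded on this box, and so are their coefficients. The cone of sums of squares of degree at most $2k$ is closed. A convergent subsequence thus yields (8), a contradiction. ∎

We now turn to arbitrary semidefinite duals. The next lemma is the factorization argument of [9], in the semialgebraic form of [7, 18]. Standard facts about semialgebraic functions can be found in [3].

**Lemma 7.** *If (1) is gap-free on $\mathcal D(E)$, there is a finite-dimensional space $U$ of semialgebraic functions on $[-1,1]^I$ such that every strictly positive admissible $H$ is a sum of squares of elements of $U$.*

*Proof.* Restrict $\mathcal M$ to the affine hull of $\{\mathcal M\succeq0\}$ and remove its common kernel. It is then strictly feasible. Append a diagonal entry $1$.

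For each $(x,v)\in\chi_v$, the affine function $(A,c,f,t,w)\mapsto P(x,v)-t$ is nonnegative on $\{\mathcal M\succeq0\}$. By semidefinite duality it equals $\mathrm{tr}(L^T\mathcal ML)$ there, for some square matrix $L=L(x,v)$. By semialgebraic choice we may take $L$ semialgebraic.

Hence, for every instance and every $t<P^*$, the function $P-t$ is a sum of squares from the span of $1$ and the entries of $L$. Restrict to $v=\mathbf 1_I$ and apply Lemma 2. ∎

By a *Puiseux polynomial* in $y$ we mean a finite linear combination of monomials with rational exponents. The next lemma combines expansion at a generic point, as in [7, 18], with the fractional powers that appear in [4].

**Lemma 8.** *Let $U$ be a finite-dimensional space of semialgebraic functions on $(0,1)^l\times(0,1)^m$, where $l\ge0$. There are $a\in(0,1)^l$ and integers $N_1,\dots,N_m\ge2$ with the following property. If the $H_\delta$ are sums of squares from $U$ and*

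$$H_\delta(a+\delta\eta,\ \delta^{N_1}y_1,\dots,\delta^{N_m}y_m)\longrightarrow F(\eta,y)\qquad(\delta\to0^+)$$

*pointwise on $\mathbb R^l\times\mathbb R^m_{>0}$, then $F$ is a sum of squares of Puiseux polynomials in $y$ with coefficients in $\mathbb R[\eta]$.*

*Proof.* Outside a proper algebraic set, each element $u_i$ of a basis of $U$ is continuous and satisfies a polynomial equation $R_i(x,y,u_i)=0$ with nonzero discriminant. Choose a nonzero polynomial $\Delta(x,y)$ that vanishes on these sets and is divisible by all leading coefficients and discriminants of the $R_i$.

There is a nonempty open cone of positive weight vectors for which one fixed $y$-monomial of $\Delta$ has strictly least weight. Take $m$ independent integer vectors in this cone as the columns of a matrix $(\nu_{ji})$. Substituting $y_j=\prod_iz_i^{\nu_{ji}}$ gives

$$\Delta=z^\mu\big(\Delta_0(x)+O(z)\big),\qquad\Delta_0\ne0.$$

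Choose $a\in(0,1)^l$ with $\Delta_0(a)\ne0$.

In a small complex polydisc about $(a,0)$, the roots of each $R_i$ form a finite unramified covering of the complement of $\{z_1\cdots z_m=0\}$. They become single-valued when each $z_i$ is replaced by $z_i^L$ for a suitable $L\ge2$. We absorb $L$ into $\nu$ and $\mu$. Each root multiplied by $\Delta$ is bounded, so it extends holomorphically. This is the usual proof of the Abhyankar–Jung theorem.

On the connected real region $z>0$ of the polydisc, each $u_i$ follows one root. There, every element of $U$ is $z^{-\mu}$ times a convergent real power series in $(x-a,z)$.

Choose a basis $h_1,\dots,h_r$ of this space of series whose lowest homogeneous parts $\bar h_i$ are linearly independent. Let $o_i$ be their degrees, and put $N_j=\sum_i\nu_{ji}$. The vector $h_\delta$ with entries $\delta^{-o_i}h_i(a+\delta\eta,\delta z)$ tends to $\bar h(\eta,z)$. The rescaled $H_\delta$ equals $h_\delta^TY_\delta h_\delta$ with $Y_\delta\succeq0$.

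Evaluation at $r$ points where the vectors $\bar h$ are independent shows that $Y_\delta$ is bounded. Thus $F=\bar h^TY\bar h$ for some $Y\succeq0$. Finally, each $z_i$ is a monomial in $y$ with rational exponents. ∎

Our obstruction is the quadratic

$$\Gamma(y)=(y_0-1+y_1)^2+3y_2^2-6y_2(y_0-2)+3(y_0-3+y_3)^2+y_4^2-2y_4(y_0-4).$$

Its homogenization has the sparsity graph $T_6$. Drury [6] found a copositive matrix on this graph that is not the sum of a positive semidefinite and a nonnegative matrix. We need a stronger property. As in the treatment of the Horn form in [4, Example 3.4], we use the zeros on faces of the orthant.

**Lemma 9.** *$\Gamma$ is nonnegative on $\mathbb R^5_{\ge0}$ and is not a sum of squares of Puiseux polynomials.*

*Proof.* For $y_0=t$, minimization over $y_1,\dots,y_4\ge0$ gives the B-spline

$$(t-1)_+^2-3(t-2)_+^2+3(t-3)_+^2-(t-4)_+^2.$$

It vanishes outside $(1,4)$ and is a square on $[1,2]$ and on $[3,4]$. On $[2,3]$ it is concave with both end values equal to $1$. So $\Gamma\ge0$.

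Suppose that $\Gamma=\|g\|^2$ for a vector $g$ of Puiseux polynomials. The exponents of $g$ lie in half the Newton polytope of $\Gamma$ [15]. They are therefore nonnegative with total degree at most one. Let $g_*$ be the constant coefficient of $g$, and let $g_j$ be the coefficient of $y_j$.

Both $\Gamma$ and $g$ vanish on the curves

$$C_1=\{(t,1-t,0,3-t,0)\mid 0<t<1\},\qquad C_2=\{(t,0,t-2,0,t-4)\mid t>4\}.$$

For distinct $r_1,r_2,r_3$, functions $\prod_i|t-r_i|^{e_i}$ with exponent vectors distinct modulo $\mathbb Z^3$ are linearly independent over $\mathbb R(t)$ on any interval avoiding the $r_i$. Indeed, analytic continuation around the $r_i$ multiplies them by distinct characters.

Every nonintegral exponent vector of $g$ has all entries in $[0,1)$. Hence $g$ is affine on the face $y_2=y_4=0$ and on the face $y_1=y_3=0$. On the first face, comparison with $\Gamma$ gives $\|g_1\|^2=1$ and $\langle g_1,g_3\rangle=0$. We also have, identically in $t$,

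$$g_*+tg_0+(1-t)g_1+(3-t)g_3=0,\qquad g_*+tg_0+(t-2)g_2+(t-4)g_4=0.$$

Setting $t=2$ gives $2g_4=g_1-g_3$. Therefore

$$2\langle g_1,g_4\rangle=1.\tag{9}$$

Now set $y_2=0$ and let $e$ be the least positive exponent of $y_4$ in $g$. The coefficient of $y_4^e$ has exponents in $[0,1)^3$, so it does not vanish identically on $C_1$. When $y_4$ is increased from a point of $C_1$, we have $\Gamma=O(y_4)$. Thus $e\ge\frac12$. The same argument on $C_2$, with $y_3=0$, shows that every positive exponent of $y_1$ there is at least $\frac12$.

Consequently the only possible mixed monomial of $g$ in $y_1$ and $y_4$ alone is $\sqrt{y_1y_4}$. Let $h$ be its coefficient. By (9), the coefficient of $y_1y_4$ in $\|g\|^2$ is $1+\|h\|^2$. In $\Gamma$ it is zero, a contradiction. ∎

The cross terms of $\Gamma$ form a star. The main step of the next proof uses the double well to reproduce this star from disjoint pairs.

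**Theorem 10.** *If $E$ contains five pairwise disjoint pairs, or if $|E|\ge17$, then no semidefinite dual (1) is gap-free on $\mathcal D(E)$.*

*Proof.* Suppose that one is.

**(a) Five disjoint pairs.** Call the paired variables $(x_j,x_j')$ and their weights $(b_j,b_j')$, for $j=0,\dots,4$. With $(\gamma_1,\dots,\gamma_4)=(1,-3,3,-1)$ and $\zeta=\sum_{j=0}^4\eta_j$, define

$$F(\eta,y)=(\zeta-y_0)^2+\sum_{j=1}^4(\eta_j+y_0-\gamma_jy_j)^2+\Gamma(y).$$

The cross terms of $\Gamma$ are $2\gamma_jy_0y_j$. Hence the terms $y_0y_j$ and $y_0\eta_j$ with $j\ge1$ cancel in $F$. Thus $F-\zeta^2$ is a sum of quadratics in the separate pairs $(\eta_j,y_j)$.

Take $U$ from Lemma 7, and apply Lemma 8 in the variables $x_j$ and $1-x_j'$ to obtain $a$ and the $N_j$. For $0<\delta\le1$ put

$$\eta_j=\frac{2b_ja_j(x_j-a_j)}\delta,\qquad y_j=\frac{1-x_j'}{\delta^{N_j}},\qquad s=\frac{q(x,x')-q(a,\mathbf 1)}\delta.$$

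The constant factors $2b_ja_j>0$ do not affect the conclusion of Lemma 8. We have

$$s=\zeta+\delta\sum_j\frac{\eta_j^2}{4b_ja_j^2}-\sum_jb_j'(1+x_j')\,\delta^{N_j-1}y_j.$$

So $s\to\zeta$ for fixed $(\eta,y)$. On the whole cube, $y\ge0$ and $s-\zeta\ge-2\delta\sum_jb_j'y_j$. Hence $2y_0(s-\zeta)\ge-C\delta\|y\|^2$ there, for a constant $C$.

The function

$$H_\delta=F-\zeta^2+s^2+C\delta\|y\|^2+\delta$$

is admissible and tends to $F$. It is strictly positive on the cube, because

$$H_\delta=(s-y_0)^2+\sum_{j=1}^4(\eta_j+y_0-\gamma_jy_j)^2+\Gamma(y)+\big[2y_0(s-\zeta)+C\delta\|y\|^2\big]+\delta.$$

By Lemmas 7 and 8, $F$ is a sum of squares of Puiseux polynomials in $y$ with coefficients in $\mathbb R[\eta]$. Substitute $\eta_j=\gamma_jy_j-y_0$ for $j\ge1$ and $\eta_0=y_0-\sum_{j\ge1}\eta_j$. This turns $F$ into $\Gamma$, contradicting Lemma 9.

**(b) Seventeen pairs.** If the graph $E$ has maximum degree at most three, Vizing's theorem splits it into four matchings. One of them has at least five edges, and (a) applies.

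Otherwise some variable $x_0$ has four neighbours $x_1,\dots,x_4$. Apply Lemmas 7 and 8 with $l=0$, $y_j=(1-x_j)/\delta^{N_j}$ and $H_\delta=\Gamma(y)+\delta(q^2+1)$. Again Lemma 9 is contradicted. ∎

## 5 Application to the decoupled problem

We now determine the exact order for $E=\emptyset$. The lower bound adapts the covering-knapsack idea of [5, 13]. Here the double well and one box constraint take the place of the covering constraint.

**Theorem 11.** *For $n\ge2$, the least order that is gap-free on $\mathcal D(\emptyset)$ is $n$. Moreover, for $n\ge3$ and $0<\rho<1$, some decoupled instance satisfies*

$$P^*-P_{n-1}\ge(1-\rho)(P^*-P_2)>0.$$

*Proof.* **(a) Order $n$ suffices.** Normalize $P$ as in (2). Let $p^S$ be a minimizer on the face $v=\mathbf 1_S$, with value $m_S\ge P^*$. For $i\in S$ let $\pi_{S,i}$ be $\pi_S$ without the factor $v_i$. With the coefficients from Lemma 3,

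$$\begin{aligned}P-P^*={}&\lambda\Big(q-\sum_Sq(p^S)\pi_S\Big)^2+\sum_S(m_S-P^*)\pi_S^2\\&+\sum_S\sum_{i\in S}\pi_{S,i}^2\big[(\mu_i^Sx_i+\nu_i^Sv_i)^2+\sigma_i^S(v_i-x_i)(v_i+x_i)\big].\end{aligned}$$

This holds on every face of $\chi_v$, since the last bracket vanishes when $v_i=0$. Every term has degree at most $2n$, so $P_n=P^*$.

**(b) Order $n-1$ does not suffice.** For $n=2$, the cone $\mathcal T_1$ contains no quartic. Let $n\ge3$. For small $\varepsilon>0$, use the normalization (2) to take

$$P=\frac{\big(q-b_1(1+\varepsilon)^2\big)^2}{b_1^2(2\varepsilon+\varepsilon^2)^2}+\sum_{i\ge2}v_i.$$

If $v_2=\dots=v_n=0$, then $q\le b_1$, so $P\ge1$, with equality at $x_1=1$. Otherwise the sum is at least one. Hence $P^*=1$. Also $P_2\ge0$, because $v_i=v_i^2$.

Suppose that $P-t\in\mathcal T_{n-1}$ with $t\ge0$. Set $v_1=1$ and collect the terms containing the constraint $1-x_1$:

$$P-t=\Sigma_0+(1-x_1)\Sigma_1.$$

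Both $\Sigma_0$ and $\Sigma_1$ are nonnegative whenever the other constraints hold. For each fixed $v$ the identity is polynomial in $x_1$, so it remains valid for $x_1>1$.

For $S\subseteq\{2,\dots,n\}$ let $z_S$ be the point $x=(1+\varepsilon,0,\dots,0)$, $v=\mathbf 1_{S\cup\{1\}}$. Since $P(z_\emptyset)=0$,

$$t\le\varepsilon\,\Sigma_1(z_\emptyset).\tag{10}$$

For $S\ne\emptyset$, choose $i\in S$ and move from $z_S$ along the ellipse

$$x_1=(1+\varepsilon)\cos\theta,\qquad x_i=(1+\varepsilon)\sqrt{b_1/b_i}\,\sin\theta.$$

On this ellipse $P=|S|$. There are an interval of small positive angles and a constant $\kappa>0$, both independent of small $\varepsilon$, such that the corresponding points are feasible and have $1-x_1\ge\kappa$. On that interval $0\le\Sigma_1\le n/\kappa$.

Along the ellipse, $\Sigma_1$ is a trigonometric polynomial of degree at most $2n$. By equivalence of norms,

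$$\Sigma_1(z_S)\le C\qquad(S\ne\emptyset),\tag{11}$$

where $C$ depends only on $B$.

Consider the terms of $\Sigma_1$ that contain no constraint with index $i\ge2$. At $z_S$ they have the form $h_j(S)^2$, where $h_j$ is a polynomial in $v_2,\dots,v_n$ of degree at most $n-2$. The other terms are nonnegative at every $z_S$ and vanish at $z_\emptyset$.

The degree bound gives $\sum_S(-1)^{|S|}h_j(S)=0$. By the Cauchy–Schwarz inequality and (11),

$$\Sigma_1(z_\emptyset)=\sum_jh_j(\emptyset)^2\le2^n\sum_{S\ne\emptyset}\sum_jh_j(S)^2\le4^nC.$$

Thus $P_{n-1}\le4^nC\varepsilon$ by (10). Choose $\varepsilon$ so that this is at most $\rho$. ∎

The lower bound concerns the constraints of $(\mathcal P_b)$ as stated. It is not claimed for a hierarchy that also admits products of the redundant bounds $1-v_i\ge0$ as generators.

## 6 Examples

In both examples $n=2$, $B=2I$ and $\alpha=2$. The canonical dual has a gap, and a higher-order dual removes it.

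**Example 1 (decoupled).** Let $A=0$, $c=0$ and $f=(0,-\frac12)$. Then $P^*=\frac12$. Evaluating $\Xi$ at $x=(1,1/\sqrt2)$, $v=(1,\frac12)$ shows that $\Pi^d\le\frac38$ on $S^+_\sharp$. On $\chi_v$,

$$2P-1=(x_1^2+x_2^2-1-v_2)^2+2(1-v_2)^2\big[(v_1-x_1)(v_1+x_1)+(1-v_1)^2\big].$$

So $P_2=P^*$, in agreement with Theorem 11.

**Example 2 (one off-diagonal pair).** Let $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $c=(1,1)$ and $f=0$. Then

$$P+1=\tfrac12(x_1^2+x_2^2-2)^2+(1-x_1)(1-x_2),$$

so $P^*=-1$. Averaging $\Xi$ over the two points $x=\frac12(1\pm\sqrt3,\,1\mp\sqrt3)$, $v=(1,1)$ gives $\Pi^d\le-\frac32$. Theorem 5 gives $P_4=-1$.

## 7 Conclusions and further work

For diagonal positive definite $B$, the results are as follows.

| Pattern of $A$ | Least gap-free order | Gap-free semidefinite dual (1) |
|---|---|---|
| $E=\emptyset$, $n\ge2$ | exactly $n$ | exists |
| $E\ne\emptyset$, $n=2$ | at most $4$ | exists |
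| $E\ne\emptyset$, $n\ge3$ | none | not decided in general |
| five disjoint pairs, or at least $17$ pairs | none | does not exist |

Thus the decoupled problem admits a gap-free extension of the canonical dual. However large $n$ is, no semidefinite dual of the form (1) is gap-free on a pattern with more than sixteen off-diagonal pairs.

The instances in Theorems 6 and 10 depend on the dual, and we have not estimated the size of their gaps. The constants five and seventeen are not claimed to be optimal. We leave open whether a single off-diagonal pair with $n\ge3$ admits a gap-free semidefinite dual outside the polynomial hierarchy, and what happens for nondiagonal $B$.
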